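# Optimal Trade-offs between Accuracy and Generalization Error via Pólya Urn Resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-theoretic generalization bounds can now be made exactly tight for a given learning algorithm. They do not say how small the generalization error, or the information that determines it, can be for an algorithm that must also be accurate. We study this question for arbitrary learning problems with bounded loss. Our main tool is a black-box reduction: an algorithm with worst-case excess risk $\alpha$ and worst-case generalization error $g$ on $n$ samples can be run on about $(ng/\alpha)\log(1+\alpha/g)$ samples, with excess risk $2\alpha$. Consequently, if the sample complexity $N(\alpha)$ is of order $\alpha^{-p}$ with $p>1$, the least possible generalization error is $\alpha N(\alpha)/n$ up to one logarithmic factor. The least binarized-loss mutual information is its square. We remove the logarithm for symmetric losses and show that the reduction needs it in general. For every loss class of finite pseudo-dimension we then find the exact constant: for $1\ll\lambda\ll n$, the minimax value of the excess risk plus $\lambda$ times the generalization error is $(\omega^*+o(1))\sqrt{\lambda/n}$, where $\omega^*$ is a localized Gaussian width.

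## 1. Introduction

Since the work of Russo & Zou (2019) and Xu & Raginsky (2017), generalization error has been bounded by the information that an algorithm retains about its training data. The bounds have been tightened by using individual samples (Bu et al., 2020), by conditioning on a supersample (Steinke & Zakynthinou, 2020), and by replacing the hypothesis with its losses (Hellström & Durisi, 2022). Dong et al. (2025) took the last step. After the loss is randomly rounded to one bit, its mutual information with the membership variable equals the binary Jensen-Shannon (JS) divergence between the expected empirical and population risks.

A long-standing aim of this research is to describe the difficulty of a learning *problem* by an information measure (Haghifam et al., 2021). Exact tightness does not achieve this aim, because it concerns one algorithm and one distribution. An algorithm that ignores its data has zero information and zero generalization error. The relevant question is how small these quantities can be among accurate algorithms.

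Existing lower bounds treat particular problems, such as mean estimation, binary classification and stochastic convex optimization (Dwork et al., 2015; Dagan & Feldman, 2020; Livni, 2023; Attias et al., 2024; Yueksel, 2026). Each builds a hard distribution suited to its problem. Most concern a quantity that can be much larger than the generalization error.

In this paper, we give an answer that needs no structure in the problem. An obvious way to reduce generalization error is to train on a small part of the data. We show that this is nearly optimal, because an algorithm with small generalization error can be simulated from a small part of the data. The contributions are as follows.

- We prove an identity for the risk of any algorithm run on a Pólya urn sequence (Lemma 3.1). It converts a bound on the generalization error into a reduction of the sample size (Theorem 3.2).
- For every bounded loss, we bound the optimal trade-off between excess risk and generalization error from both sides by the minimax learning curve (Theorem 3.4). This ties the binarized-loss mutual information to the sample complexity (Corollary 3.5).
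- For symmetric losses, we show that the trade-off equals the Rademacher complexity up to universal constants (Theorem 3.6).
- For loss classes of polynomial entropy, including every VC class, we determine the exact leading constant and give an algorithm that attains it (Theorem 4.3).

Table 1: The minimax value of excess risk plus $\lambda$ times generalization error, with $\theta=n/\lambda$. Here $\varepsilon$ is the minimax excess risk and $\bar\varepsilon$ is its running average.

| Problem | Value | Precision | Result |
|---|---|---|---|
| Any bounded loss | between $\varepsilon(\theta\log(1+\lambda))$ and $\bar\varepsilon(\theta)$ | universal constants | Theorem 3.4 |
| Symmetric loss | Rademacher complexity at size $\theta$ | factor 8 | Theorem 3.6 |
| Polynomial entropy | $\omega^*/\sqrt\theta$ | exact leading term | Theorem 4.3 |
| Noiseless labels on $d$ points | $d/(\theta\log(1+\lambda))$ | universal constants | Example 6.3 |

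## 2. Preliminaries

Logarithms are natural. The instance space $\mathcal Z$ is standard Borel. We assume that suprema and infima over hypotheses are measurable and can be approximately attained by measurable rules, as holds for countable classes. We write $\mu f=\int f\,d\mu$, and $a\asymp b$ when $a/b$ lies between two positive constants.

### 2.1. Generalization Error and Excess Risk

A learning problem consists of a loss $\ell:\mathcal W\times\mathcal Z\to[0,1]$ and a family $\mathcal M$ of distributions on $\mathcal Z$. Let $\ell_w=\ell(w,\cdot)$, $L_\mu(w)=\mu\ell_w$ and $L^*_\mu=\inf_wL_\mu(w)$. The empirical risk on a sample $\mathbf Z$ is $L_{\mathbf Z}(w)$. For a randomized algorithm with output $W=\mathcal A(\mathbf Z)$, where $\mathbf Z\sim\mu^n$, define

$$\mathrm{exc}_\mu(\mathcal A)=\mathbb E[L_\mu(W)]-L_\mu^*,\qquad \mathrm{gen}_\mu(\mathcal A)=\mathbb E[L_\mu(W)-L_{\mathbf Z}(W)].$$

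Suprema over distributions range over $\mathcal M$. We make one standing assumption.

**Assumption 2.1.** If $X_1,X_2,\ldots$ are i.i.d. from some $\nu\in\mathcal M$, then almost surely every distribution supported on $\{X_1,X_2,\ldots\}$ belongs to $\mathcal M$.

This covers the agnostic setting, where $\mathcal M$ contains all distributions. It also covers the realizable setting, where $\mathcal M$ contains those on which some hypothesis has zero risk.

The minimax learning curve, its running average and the sample complexity are

$$\varepsilon(m)=\inf_{\mathcal A\text{ on }m\text{ samples}}\ \sup_\mu\mathrm{exc}_\mu(\mathcal A),\qquad \bar\varepsilon(m)=\frac1m\sum_{k=0}^{m-1}\varepsilon(k),\qquad N(\alpha)=\min\{m:\varepsilon(m)\le\alpha\}.$$

For algorithms on $n$ samples, we study the trade-off in a weighted and a constrained form:

$$V_n(\lambda)=\inf_{\mathcal A}\sup_\mu\big\{\mathrm{exc}_\mu(\mathcal A)+\lambda|\mathrm{gen}_\mu(\mathcal A)|\big\},$$

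$$g_n(\alpha)=\inf\Big\{\sup_\mu|\mathrm{gen}_\mu(\mathcal A)|\ :\ \sup_\mu\mathrm{exc}_\mu(\mathcal A)\le\alpha\Big\}.$$

All our lower bounds also hold with the absolute values removed.

### 2.2. Supersample Setting

Draw $(\widetilde Z_i^0,\widetilde Z_i^1)_{i\le n}$ i.i.d. from $\mu$, draw independent uniform bits $U_i$, and train on $(\widetilde Z_i^{U_i})_{i\le n}$. Let $\bar L_i$ be a Bernoulli variable with conditional mean $\frac14+\frac12\ell(W,\widetilde Z_i^0)$. This is the binarized loss of Dong et al. (2025), flipped with probability $1/4$ to keep its mean away from 0 and 1. Define

$$I_\mu(\mathcal A)=\frac1n\sum_{i=1}^nI(\bar L_i;U_i),\qquad I_n(\alpha)=\inf\Big\{\sup_\mu I_\mu(\mathcal A):\sup_\mu\mathrm{exc}_\mu(\mathcal A)\le\alpha\Big\}.$$

Their binary JS identity gives the following comparison.

**Proposition 2.2.** $\frac18g_n(\alpha)^2\le I_n(\alpha)\le\frac13g_n(\alpha)^2$.

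By data processing, lower bounds on $I_\mu$ also apply to the unflipped binarized-loss information, to the single-loss information, and to the average of $I(W;U_i\mid\widetilde Z_i^0)$.

### 2.3. Pólya Urn

Fix $\theta>0$ and a distribution $\nu$. The urn sequence $Z_1,Z_2,\ldots$ is generated as follows. Given the first $t$ terms, $Z_{t+1}$ is a fresh draw from $\nu$ with probability $\theta/(\theta+t)$. Otherwise it is a copy of a uniformly chosen earlier term.

Blackwell & MacQueen (1973) showed that this sequence is conditionally i.i.d. given a random distribution $P$, the Dirichlet process $\mathrm{DP}(\theta\nu)$. Thus any guarantee that holds for all i.i.d. inputs applies to the urn sequence, although most of its terms may be copies.

## 3. Trade-offs via Pólya Urn Resampling

We begin with the identity behind all our lower bounds.

**Lemma 3.1.** *Let $\mathcal A$ be any algorithm on $n$ samples, let $\lambda>0$, and set $\theta=n/\lambda$. Let $W$ be its output on the first $n$ terms of the urn sequence, and let $P\sim\mathrm{DP}(\theta\nu)$. Then*

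$$\mathbb E_P\big[\mathrm{exc}_P(\mathcal A)+\lambda\,\mathrm{gen}_P(\mathcal A)\big]=\big(\mathbb E[L_\nu(W)]-L_\nu^*\big)+\big(L_\nu^*-\mathbb E[L_P^*]\big).\tag{1}$$

*Both terms on the right are nonnegative.*

The proof computes the expected loss on the next term of the urn in two ways. All proofs are in Appendix B.

The two terms serve different purposes. The first is the excess risk of a learner that needs only the fresh draws of the urn, and it gives the general lower bound. The second does not depend on the algorithm, and it gives the sharp constants.

### 3.1. A Reduction of the Sample Size

**Theorem 3.2.** *Suppose that an algorithm $\mathcal A$ on $n$ samples satisfies $\mathrm{exc}_\mu(\mathcal A)+\lambda\,\mathrm{gen}_\mu(\mathcal A)\le v$ for all $\mu\in\mathcal M$. Set*

$$\kappa=1+\frac n\lambda\log(1+\lambda).$$

*Then there is an algorithm with worst-case excess risk at most $v$ that calls $\mathcal A$ once and draws at most $\kappa$ samples in expectation. There is also one with worst-case excess risk at most $2v$ that always draws at most $\lfloor2\kappa\rfloor$ samples.*

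Take an algorithm with worst-case excess risk $\alpha$ and worst-case generalization error $g$, and set $\lambda=\alpha/g$. The theorem says that it needs only about a $(g/\alpha)\log(1+\alpha/g)$ fraction of its samples. The other inputs can be copies.

The reduction leaves $\mathcal A$ unchanged. Hence a sample-size lower bound for computationally efficient algorithms also gives a lower bound on their generalization error.

### 3.2. The Trade-off for Bounded Losses

For the opposite direction we train on a subsample. A minimax algorithm need not have small generalization error, so we first modify it.

**Lemma 3.3.** *For every power of two $m$ and every $\eta>0$, there is an algorithm $\mathcal B$ on $m$ samples such that, for all $\mu\in\mathcal M$,*

$$\max\{\mathrm{exc}_\mu(\mathcal B),\ |\mathrm{gen}_\mu(\mathcal B)|\}\le8\bar\varepsilon(m)+\eta.$$

Running $\mathcal B$ on $m$ of the $n$ samples multiplies its generalization error by $m/n$. This gives our first main result.

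**Theorem 3.4.** *For every learning problem and every $1\le\lambda\le n$, with $\theta=n/\lambda$,*

$$\tfrac12\,\varepsilon\big(\lfloor2+2\theta\log(1+\lambda)\rfloor\big)\ \le\ V_n(\lambda)\ \le\ 24\,\bar\varepsilon(\lfloor\theta\rfloor).$$

No convexity or uniform convergence is assumed. When $\varepsilon(m)\asymp m^{-\gamma}$ with $0<\gamma<1$, we have $\bar\varepsilon\asymp\varepsilon$. Weighting the generalization error by $\lambda$ then costs as much as dividing the sample size by $\lambda$, up to the factor $\log(1+\lambda)$.

### 3.3. The Least Information of an Accurate Algorithm

Let $D(\alpha)$ be the area between the minimax learning curve and the level $\alpha$:

$$D(\alpha)=\sum_{k\ge0}(\varepsilon(k)-\alpha)_+=\int_\alpha^1N(a)\,da.$$

**Corollary 3.5.** *Let $0<\alpha<1$. If $M=N(4\alpha)-2$ is positive and finite, then for every $n$,*

$$g_n(\alpha)\ge\frac{\alpha M}{4n\log(1+2n/M)}.$$

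*If $n\ge1+2D(\alpha)/\alpha$, then*

$$g_n(17\alpha)\le\frac{32D(\alpha)+16\alpha}{n}.$$

Suppose $N(\alpha)\asymp\alpha^{-p}$ with $p>1$, so that $D(\alpha)\asymp\alpha N(\alpha)$ for small $\alpha$. Once $n$ exceeds a constant multiple of $N(\alpha)$, Proposition 2.2 gives

$$\frac{c\,\alpha N(\alpha)}{n\log(1+n/N(\alpha))}\ \le\ \sqrt{I_n(\alpha)}\ \asymp\ g_n(\alpha)\ \le\ \frac{C\alpha N(\alpha)}{n}.\tag{2}$$

Thus the least binarized-loss information at any one sufficiently large sample size determines the sample complexity up to a logarithm.

For arbitrary learning curves, the lower bound applies at every accuracy $a\ge\alpha$, and $D(\alpha)\le\log(1/\alpha)\sup_{a\ge\alpha}aN(a)$. Hence $ng_n(\alpha)$ equals $\sup_{a\ge\alpha}aN(a)$ up to logarithmic factors, an additive constant and a constant rescaling of $\alpha$.

The lower bound limits every valid generalization bound, including those obtained from stability or differential privacy. It also gives a membership inference attack for every problem. For a uniformly chosen training sample $Z_J$ and a test sample $Z'$,

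$$\mathrm{gen}_\mu(\mathcal A)=\int_0^1\big[\Pr(\ell(W,Z')>t)-\Pr(\ell(W,Z_J)>t)\big]dt.$$

Some threshold on the loss therefore distinguishes members from non-members with advantage at least $\mathrm{gen}_\mu(\mathcal A)$. This link is due to Yeom et al. (2018). Corollary 3.5 shows how much advantage accuracy forces in the worst case.

### 3.4. Symmetric Loss Functions

Call the loss *symmetric* if there is a measurable map $z\mapsto\bar z$ with $\ell(w,\bar z)=1-\ell(w,z)$ for all $w$. Examples are the 0-1 loss, where $\bar z$ flips the label, and linear losses on a symmetric domain. With independent uniform signs $\xi_i$, let

$$\mathfrak R(m)=\sup_\mu\mathbb E\sup_w\frac1m\sum_{i=1}^m\xi_i\,\ell(w,Z_i).$$

**Theorem 3.6.** *If the loss is symmetric and $\mathcal M$ contains all distributions, then for all integers $1\le m\le n$,*

$$\tfrac12\mathfrak R(m)\le V_n(n/m)\le4\,\mathfrak R(m).$$

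## 4. An Exactly Tight Trade-off

We now show that the second term in (1) can be matched with leading constant one. The algorithm uses the whole sample and perturbs the empirical risk.

### 4.1. A Perturbed Empirical Risk Minimizer

Fix a finite set $F\subseteq\mathcal W$, a centered Gaussian vector $G\in\mathbb R^F$, and $\sigma,\beta>0$. Draw $G$ and $s\sim\mathrm{Unif}[0,1]$, independently of each other and of the data. Output $w\in F$ with probability proportional to

$$\exp\Big(\beta\big[-sL_{\mathbf Z}(w)+\sqrt{1-s^2}\,\sigma G_w\big]\Big).\tag{3}$$

The uniform choice of $s$ makes the output probabilities solve Stein's equation for the soft maximum. As a result, the optimization error and the sensitivity to the data share one budget on every dataset.

**Lemma 4.1.** *Suppose that for some $\tau\ge0$ and all $w,w'\in F$,*

$$\mathrm{Var}_\mu(\ell_w-\ell_{w'})\le\mathbb E(G_w-G_{w'})^2+\tau.$$

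*Let $\mathcal A$ be algorithm (3) on $n$ samples, with $\sigma^2=(1+\lambda)e^{4\beta/n}/n$. Then $\mathrm{gen}_\mu(\mathcal A)\ge0$ and*

$$\mathbb E[L_\mu(W)]-\min_FL_\mu+\lambda\,\mathrm{gen}_\mu(\mathcal A)\le\sigma\,\mathbb E\max_FG_w+\frac{\log|F|}\beta+\frac{\sigma^2\beta\tau}4.$$

### 4.2. The Exact Constant

**Assumption 4.2.** There are constants $c,v\ge1$ such that, for every distribution $Q$ and every $r\in(0,1]$, the class $\{\ell_w\}$ has an $r$-net in $L_2(Q)$ of size at most $(c/r)^v$.

This holds for every loss class of finite pseudo-dimension (van der Vaart & Wellner, 1996, Theorem 2.6.7). In particular, it holds for the 0-1 loss of every VC class.

Let $G_\mu$ be the centered Gaussian process on $\mathcal W$ with covariance $\mathrm{Cov}_\mu(\ell_w,\ell_{w'})$. Define the localized Gaussian width

$$\omega(\delta)=\sup_\mu\ \mathbb E\sup_{w:\,L_\mu(w)\le L_\mu^*+\delta}G_\mu(w),\qquad\omega^*=\lim_{\delta\downarrow0}\omega(\delta).$$

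It is finite under Assumption 4.2. Our second main result identifies it as the exact constant.

**Theorem 4.3.** *Under Assumption 4.2, if $\lambda_n\to\infty$ and $\lambda_n/n\to0$, then*

$$V_n(\lambda_n)=(\omega^*+o(1))\sqrt{\lambda_n/n}.$$

*The lower bound needs only $\lambda_n/n\to0$.*

The optimal algorithm uses a small pilot sample to choose $F$ and the covariance of $G$, and then applies (3). For the constrained trade-off we obtain a bound on the product of the two errors.

**Corollary 4.4.** *Under Assumption 4.2, suppose $\omega^*>0$, $\alpha_n\to0$ and $n\alpha_n^2\to\infty$. Then*

$$\big(\tfrac14-o(1)\big)\frac{(\omega^*)^2}{n}\ \le\ \alpha_n\,g_n(\alpha_n)\ \le\ (1+o(1))\frac{(\omega^*)^2}{n}.$$

## 5. Related Works and Limitations

Exact information-theoretic expressions for the generalization error of a given algorithm appear in Aminian et al. (2021), Dong et al. (2025) and Lu et al. (2026). Haghifam et al. (2021) asked whether evaluated conditional mutual information attains optimal rates for realizable VC classes, and Hanneke & Wang (2026) showed that it does. Livni (2023) and Attias et al. (2024) prove accuracy–information trade-offs for hypothesis-based measures in convex optimization. Yueksel (2026) studies such a trade-off for the loss-difference measure on convex problems. These measures can be much larger than the binarized-loss information, so our results do not replace those bounds.

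The case $\lambda=1$ is related to the equivalence of learnability and stability (Shalev-Shwartz et al., 2010) and to the stability–convergence trade-off of Chen et al. (2018). Lemma 3.3 is a quantitative statement of that kind. Its proof simulates sampling with replacement by inserting duplicates, a device also used by Hanneke & Wang (2026). Our subject is the regime $\lambda\gg1$, where the generalization error must be far smaller than the excess risk.

For Bernoulli data, the conjugacy behind Lemma 3.1 is the one used in the Beta-prior fingerprinting argument of Steinke & Ullman (2017), which builds on Bun et al. (2014) and Dwork et al. (2015). The new step is to run the urn as a learning algorithm. This transfers the sample complexity of an arbitrary problem to its generalization error, without constructing a hard instance. Lemma 4.1 uses the Ornstein–Uhlenbeck solution of Stein's equation (Barbour, 1990; Götze, 1991) and the soft-maximum interpolation of Chatterjee (2005). Expressing generalization error through sensitivity to the data goes back to Stein (1981) and Efron (2004).

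The results have several limitations. They concern expectations and worst-case distributions, and the hard distributions are discrete. Theorem 3.4 leaves a gap, although each end is attained up to constants by an example below. Theorem 4.3 gives only $o(\sqrt{\lambda/n})$ when $\omega^*=0$, and its algorithm need not be efficient. The constant is exact for the weighted trade-off, while a factor of four remains in Corollary 4.4.

## 6. Examples

**Example 6.1 (Binary classification).** Let $\mathcal H$ be a VC class of subsets of $\mathcal X$, with 0-1 loss and all distributions allowed. Let $B_Q$ be Gaussian white noise with control measure $Q$ on $\mathcal X$. Then

$$\omega^*=\sup_Q\mathbb E\sup_{h\in\mathcal H}B_Q(h).$$

Indeed, if $Q$ is the input marginal of $\mu$, then $\mathrm{Var}_\mu(\ell_h-\ell_{h'})\le Q(h\triangle h')$. Equality holds under uniformly random labels, for which every hypothesis is optimal. The formula follows from the Sudakov–Fernique inequality.

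For all subsets of $d$ points, $\omega^*=\sqrt{d/(2\pi)}$. For thresholds on the line, $\omega^*$ is the expected maximum of Brownian motion on $[0,1]$. Theorem 4.3 then gives $V_n(\lambda)\sim\sqrt{2\lambda/(\pi n)}$.

**Example 6.2 (Stochastic convex optimization).** Let $\mathcal W$ be the Euclidean unit ball in any dimension. Let $z$ range over convex 1-Lipschitz functions with $z(0)=0$, and set $\ell(w,z)=(1+z(w))/2$. Online gradient descent gives $\varepsilon(m)=O(m^{-1/2})$ (Shalev-Shwartz et al., 2010). The two functions $\pm w_1$ form a symmetric subproblem with $\mathfrak R(m)\asymp m^{-1/2}$. Theorems 3.4 and 3.6 give $V_n(n/m)\asymp m^{-1/2}$, with constants independent of the dimension.

**Example 6.3 (The logarithm is necessary).** Consider all binary classifiers on $d\ge2$ points in the realizable setting. For $1\le\lambda\le n/d$,

$$V_n(\lambda)\asymp\frac{d\lambda}{n\log(1+\lambda)}.$$

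The optimal algorithm trusts an observed label with a probability that grows logarithmically in the number of times it was seen. Here $\varepsilon(m)\ge(d-1)/(2e(m+1))$ for $m\ge d$, so the factor $\log(1+\lambda)$ in Theorem 3.2 cannot be reduced by more than a constant.

## 7. Conclusion

An algorithm whose generalization error is much smaller than its excess risk can be simulated from a small part of its data. The least generalization error compatible with a given accuracy, and with it the least binarized-loss information, is therefore governed by the sample complexity. For classes of polynomial entropy, the weighted trade-off has an exact leading constant, attained by a Gaussian perturbation of empirical risk minimization.

## References

Aminian, G., Bu, Y., Toni, L., Rodrigues, M., and Wornell, G. An exact characterization of the generalization error for the Gibbs algorithm. *NeurIPS*, 2021.

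Attias, I., Dziugaite, G. K., Haghifam, M., Livni, R., and Roy, D. M. Information complexity of stochastic convex optimization: Applications to generalization, memorization, and tracing. *ICML*, 2024.

Barbour, A. D. Stein's method for diffusion approximations. *Probability Theory and Related Fields*, 84, 1990.

Blackwell, D. and MacQueen, J. B. Ferguson distributions via Pólya urn schemes. *Annals of Statistics*, 1, 1973.

Bu, Y., Zou, S., and Veeravalli, V. V. Tightening mutual information-based bounds on generalization error. *IEEE Journal on Selected Areas in Information Theory*, 1, 2020.

Bun, M., Ullman, J., and Vadhan, S. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

Chatterjee, S. An error bound in the Sudakov–Fernique inequality. arXiv preprint, 2005.

Chen, Y., Jin, C., and Yu, B. Stability and convergence trade-off of iterative optimization algorithms. arXiv:1804.01619, 2018.

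Dagan, Y. and Feldman, V. PAC learning with stable and private predictions. *COLT*, 2020.

Dong, Y., Guo, H., Gong, T., Wen, W., and Li, C. Exactly tight information-theoretic generalization bounds via binary Jensen-Shannon divergence. *ICML*, 2025.

Dwork, C., Smith, A., Steinke, T., Ullman, J., and Vadhan, S. Robust traceability from trace amounts. *FOCS*, 2015.

Efron, B. The estimation of prediction error: Covariance penalties and cross-validation. *Journal of the American Statistical Association*, 99, 2004.

Ferguson, T. S. A Bayesian analysis of some nonparametric problems. *Annals of Statistics*, 1, 1973.

Götze, F. On the rate of convergence in the multivariate CLT. *Annals of Probability*, 19, 1991.

Haghifam, M., Dziugaite, G. K., Moran, S., and Roy, D. M. Towards a unified information-theoretic framework for generalization. *NeurIPS*, 2021.

Hanneke, S. and Wang, J. The optimal information complexity of VC learning. arXiv:2610.10600, 2026.

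Hellström, F. and Durisi, G. A new family of generalization bounds using samplewise evaluated CMI. *NeurIPS*, 2022.

Livni, R. Information theoretic lower bounds for information theoretic upper bounds. *NeurIPS*, 2023.

Lu, Y., Frey, M., Kuijper, M., and Zhu, J. On unified and sharpened CMI bounds for generalization errors. arXiv:2605.21056, 2026.

Russo, D. and Zou, J. How much does your data exploration overfit? Controlling bias via information usage. *IEEE Transactions on Information Theory*, 66, 2019.

Sethuraman, J. A constructive definition of Dirichlet priors. *Statistica Sinica*, 4, 1994.

Shalev-Shwartz, S., Shamir, O., Srebro, N., and Sridharan, K. Learnability, stability and uniform convergence. *JMLR*, 11, 2010.

Stein, C. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9, 1981.

Steinke, T. and Ullman, J. Tight lower bounds for differentially private selection. *FOCS*, 2017.

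Steinke, T. and Zakynthinou, L. Reasoning about generalization via conditional mutual information. *COLT*, 2020.

van der Vaart, A. W. and Wellner, J. A. *Weak Convergence and Empirical Processes*. Springer, 1996.

Xu, A. and Raginsky, M. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

Yeom, S., Giacomelli, I., Fredrikson, M., and Jha, S. Privacy risk in machine learning: Analyzing the connection to overfitting. *CSF*, 2018.

Yueksel, H. An accuracy-information tradeoff for loss-difference conditional mutual information. arXiv:2610.09206, 2026.

## A. Prerequisite Definitions and Lemmas

**Lemma A.1** (Ferguson, 1973; Blackwell & MacQueen, 1973; Sethuraman, 1994). *The Dirichlet process $P\sim\mathrm{DP}(\theta\nu)$ has the following properties.*

1. *A sequence that is conditionally i.i.d. from $P$ has the law of the urn sequence.*
2. *In distribution, $P=\sum_{j\ge1}\pi_j\delta_{X_j}$. Here the $X_j$ are i.i.d. from $\nu$, the weights are independent of the $X_j$, and $\mathbb E\sum_{j>m}\pi_j=(\theta/(1+\theta))^m$. In particular, $\mathbb EP=\nu$.*
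3. *Let $\gamma\sim\mathrm{Gamma}(\theta,1)$ be independent of $P$, and put $\Gamma=\gamma P$. For bounded measurable $f$,*
$$\mathbb Ee^{\mathrm i\Gamma f}=\exp\Big(-\theta\int\log(1-\mathrm if)\,d\nu\Big).$$
*In particular, $\mathbb E\Gamma f=\theta\,\nu f$ and $\mathrm{Var}(\Gamma f)=\theta\,\nu f^2$.*

**Lemma A.2** (van der Vaart & Wellner, 1996, Theorem 2.14.1 and Corollary 2.2.8). *Let $\mathcal G$ be a class of $[-1,1]$-valued functions with the covering bound of Assumption 4.2. Let $\hat\mu$ be the empirical distribution of $k$ samples from $\mu$. There is $C=C(c,v)$ such that:*

1. *$\mathbb E\sup_{g\in\mathcal G}|\mu g-\hat\mu g|\le C/\sqrt k$.*
2. *The centered Gaussian process with covariance $\mathrm{Cov}_\mu$ satisfies, for $r\in(0,1]$,*
$$\mathbb E\sup_{\|g-g'\|_{L_2(\mu)}\le r}|G(g)-G(g')|\le Cr\sqrt{\log(e/r)}.$$

**Lemma A.3** (Gaussian integration by parts and Sudakov–Fernique). *If $G\sim\mathcal N(0,\Sigma)$ and $q$ is a smooth vector field with bounded Jacobian $Dq$, then $\mathbb E\langle q(G),G\rangle=\mathbb E\,\mathrm{tr}(\Sigma Dq(G))$. If two centered Gaussian processes satisfy $\mathbb E(G_w-G_{w'})^2\le\mathbb E(G'_w-G'_{w'})^2$ for all $w,w'$, then $\mathbb E\sup G\le\mathbb E\sup G'$.*

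The next bound is standard. We include its short proof.

**Lemma A.4.** *Let $\mathcal G$ be a class of $[0,1]$-valued functions that has a $1/k$-net of size at most $M$ in $L_1(Q)$ for every $Q$. Then*

$$\mathbb E\sup_{g\in\mathcal G}(\mu g-2\hat\mu g)\le\frac{5\log M+4}{k}.$$

*Proof.* Let $\hat\mu'$ be an independent copy of $\hat\mu$. Write $\hat\mu'-2\hat\mu=\frac32(\hat\mu'-\hat\mu)-\frac12(\hat\mu'+\hat\mu)$. Jensen's inequality and symmetrization bound the expectation by

$$\frac2k\,\mathbb E\sup_g\sum_{i=1}^k\big(\tfrac32\xi_i-\tfrac12\big)g(Z_i).$$

Passing to a $[0,1]$-valued net in $L_1(\hat\mu)$ changes the sum by at most 2. For $a\in[0,1]$ and $t=4/9$,

$$\mathbb Ee^{t(3\xi/2-1/2)a}\le e^{9t^2a^2/8-ta/2}\le1.$$

The expected maximum over the net is therefore at most $\frac94\log M$. □

## B. Omitted Proofs

**Proof of Proposition 2.2.** Let $p_i=\Pr(\bar L_i=1\mid U_i=0)$ and $q=\Pr(\bar L_i=1\mid U_i=1)$. The latter does not depend on $i$, and the average of $q-p_i$ is $\mathrm{gen}_\mu/2$. With $r_i=(p_i+q)/2$ and $d_{\mathrm{KL}}$ the binary KL divergence,

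$$I(\bar L_i;U_i)=\tfrac12d_{\mathrm{KL}}(p_i\|r_i)+\tfrac12d_{\mathrm{KL}}(q\|r_i).$$

We have $r_i\in[1/4,3/4]$ and $2(p-r)^2\le d_{\mathrm{KL}}(p\|r)\le(p-r)^2/(r(1-r))$. Hence

$$\tfrac12(q-p_i)^2\le I(\bar L_i;U_i)\le\tfrac43(q-p_i)^2.$$

Jensen's inequality gives $I_\mu\ge\mathrm{gen}_\mu^2/8$. Randomly permuting the input preserves $\mathrm{exc}_\mu$ and $\mathrm{gen}_\mu$ and makes all $p_i$ equal. For the permuted algorithm, $I_\mu\le\mathrm{gen}_\mu^2/3$. □

**Proof of Lemma 3.1.** By Lemma A.1, we may draw $Z_1,\ldots,Z_{n+1}$ i.i.d. from $P$. Let $\mathbf Z=(Z_1,\ldots,Z_n)$ and $W=\mathcal A(\mathbf Z)$. Conditioning on $(P,\mathbf Z,W)$ gives

$$\mathbb E\,\ell(W,Z_{n+1})=\mathbb EL_P(W).$$

The algorithm's randomness is independent of the sequence. Conditioning only on $(\mathbf Z,W)$ and using the urn rule therefore gives

$$\mathbb E\,\ell(W,Z_{n+1})=\frac\theta{\theta+n}\mathbb EL_\nu(W)+\frac n{\theta+n}\mathbb EL_{\mathbf Z}(W).$$

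Equating the two expressions yields

$$\mathbb EL_\nu(W)=\mathbb EL_P(W)+\lambda\,\mathbb E[L_P(W)-L_{\mathbf Z}(W)].$$

Subtracting $\mathbb EL_P^*$ proves (1). The first term on its right side is nonnegative by definition of $L_\nu^*$. The second is nonnegative because $\mathbb E\inf_wL_P(w)\le\inf_w\mathbb EL_P(w)=L_\nu^*$. □

If $\nu\in\mathcal M$, then $P\in\mathcal M$ almost surely, by Assumption 2.1 and Lemma A.1. Dropping the first term in (1) thus gives

$$V_n(\lambda)\ge L_\nu^*-\mathbb EL_P^*\qquad\text{for every }\nu\in\mathcal M.\tag{4}$$

**Proof of Theorem 3.2.** Given access to samples from $\nu\in\mathcal M$, generate $n$ terms of the urn with $\theta=n/\lambda$ and run $\mathcal A$. Since $P\in\mathcal M$, the left side of (1) is at most $v$. Dropping the second term on the right shows that the excess risk under $\nu$ is at most $v$.

The number $K$ of fresh draws satisfies

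$$\mathbb EK=\sum_{t=0}^{n-1}\frac\theta{\theta+t}\le1+\theta\log(1+n/\theta)=\kappa.$$

The pattern of fresh draws and copies is independent of the sample values, so it can be generated first. By Markov's inequality, $K\le\lfloor2\kappa\rfloor$ with probability at least $1/2$. Generate the pattern conditionally on this event. Since $L_\nu(W)-L_\nu^*\ge0$, the conditioning at most doubles its expectation. □

**Proof of Lemma 3.3.** First let $m\ge1$ be arbitrary. Let $\mathcal A$ use $m$ samples and have worst-case excess risk at most $\varepsilon(m)+\eta/2$.

*The algorithm.* Draw $J_1,\ldots,J_m$ independently and uniformly from $\{1,\ldots,2m\}$. Rename their distinct values $1,2,\ldots$ in order of first appearance, obtaining $c_1,\ldots,c_m\le m$. The algorithm $\mathcal B$ outputs $W=\mathcal A(Z_{c_1},\ldots,Z_{c_m})$.

Add test samples $Z_{m+1},\ldots,Z_{2m}$, and let $\hat\mu_k$ be the empirical distribution of $Z_1,\ldots,Z_k$. For an independent uniform permutation $\pi$ of $\{1,\ldots,2m\}$, the sequence $(\pi(c_t))_t$ has the law of $(J_t)_t$. Indeed, both have the same pattern of equalities and are uniform given that pattern. By exchangeability, the input of $\mathcal A$ is therefore i.i.d. from $\hat\mu_{2m}$, conditionally on $\hat\mu_{2m}$.

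*Three inequalities.* Put

$$b(k)=L_\mu^*-\mathbb EL^*_{\hat\mu_k}\ge0,\qquad x=\mathbb EL_\mu(W)-L_\mu^*,\qquad y=\mathbb EL_{\hat\mu_m}(W)-L_\mu^*.$$

Since $W$ is independent of the test samples, $\mathbb EL_{\hat\mu_{2m}}(W)-L_\mu^*=(x+y)/2$. Apply the guarantee of $\mathcal A$ to $\hat\mu_{2m}\in\mathcal M$. Together with the definitions, this gives

$$x+y\le2\varepsilon(m)+\eta-2b(2m),\qquad x\ge0,\qquad y\ge-b(m).\tag{5}$$

It follows that $\mathrm{exc}_\mu(\mathcal B)=x$ and $|\mathrm{gen}_\mu(\mathcal B)|=|x-y|$ are both at most $2\varepsilon(m)+2b(m)+\eta$.

*Bounding $b(m)$.* Combining the inequalities in (5) and letting $\eta\to0$ gives

$$2m\,b(2m)\le m\,b(m)+2m\,\varepsilon(m).$$

Also $b(1)\le\varepsilon(0)$. To see this, apply a nearly minimax algorithm with no samples to the point mass $\delta_Z$, and average over $Z\sim\mu$.

Now let $m=2^j$. Since $\varepsilon$ is nonincreasing, $2^i\varepsilon(2^i)\le2\sum_{2^{i-1}\le k<2^i}\varepsilon(k)$ for $i\ge1$. Iterating the recursion gives

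$$m\big(b(m)+\varepsilon(m)\big)\le\varepsilon(0)+2\sum_{i=0}^j2^i\varepsilon(2^i)\le4\sum_{k=0}^{m-1}\varepsilon(k).$$

Thus $2\varepsilon(m)+2b(m)\le8\bar\varepsilon(m)$. □

**Proof of Theorem 3.4.** The lower bound is the second claim of Theorem 3.2.

For the upper bound, let $m$ be the largest power of two not exceeding $\theta$. Run $\mathcal B$ from Lemma 3.3 on the first $m$ samples. The unused samples contribute zero to the expected generalization error. Letting $\eta\to0$ gives

$$V_n(\lambda)\le8\bar\varepsilon(m)+8\,\frac m\theta\,\bar\varepsilon(m).$$

We have $m\bar\varepsilon(m)\le\lfloor\theta\rfloor\bar\varepsilon(\lfloor\theta\rfloor)$ and $\lfloor\theta\rfloor<2m$. The two terms are therefore at most $16\bar\varepsilon(\lfloor\theta\rfloor)$ and $8\bar\varepsilon(\lfloor\theta\rfloor)$. □

**Proof of Corollary 3.5.** Suppose $\mathrm{exc}_\mu\le\alpha$ and $\mathrm{gen}_\mu\le g$ for all $\mu$, where $g>0$. Theorem 3.2, with $\lambda=\alpha/g$ and $v=2\alpha$, gives

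$$\varphi(g/\alpha)\ge r,\qquad\text{where }\varphi(u)=u\log(1+1/u)\text{ and }r=\frac M{2n}.$$

Let $\Lambda=\log(1+1/r)$. Since $\log(1+t)\le1+t/2$, we have $1+2\Lambda/r\le(1+1/r)^2$. Hence $\varphi(r/(2\Lambda))\le r$. As $\varphi$ is strictly increasing, $g/\alpha\ge r/(2\Lambda)$. This is the lower bound.

For the upper bound, let $m$ be the smallest of $1,2,4,\ldots$ that is at least $D(\alpha)/\alpha$. Then $m\le1+2D(\alpha)/\alpha\le n$ and $\bar\varepsilon(m)\le\alpha+D(\alpha)/m\le2\alpha$. Run $\mathcal B$ on $m$ samples with $\eta\le\alpha$. Its excess risk is at most $17\alpha$, and $n|\mathrm{gen}_\mu|\le m(16\alpha+\eta)$. Let $\eta\to0$. □

**Proof of Theorem 3.6.** *Lower bound.* Fix $\mu$. Let $\nu$ be the law of a sample from $\mu$ that is replaced by its reflection with probability $1/2$. Then $L_\nu(w)=1/2$ for every $w$.

Take $\theta=m$ in Lemma A.1, and let $\hat\nu$ be the empirical distribution of $X_1,\ldots,X_m$. By exchangeability,

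$$\mathbb E[P\mid\hat\nu]=a\hat\nu+(1-a)\nu,\qquad a=1-\Big(\frac m{m+1}\Big)^m\ge\frac12.$$

Jensen's inequality gives

$$L_\nu^*-\mathbb EL_P^*\ge a\,\mathbb E\sup_w\big(\tfrac12-L_{\hat\nu}(w)\big)=a\,\mathbb E\sup_w\frac1m\sum_{i=1}^m\xi_i\big(\ell(w,Z_i)-\tfrac12\big),$$

where the $Z_i$ are i.i.d. from $\mu$. The constant $1/2$ does not affect the last expectation. Apply (4) and take the supremum over $\mu$.

*Upper bound.* An $\eta$-approximate empirical risk minimizer on $m$ samples has expected empirical risk at most $L_\mu^*+\eta$. Hence $0\le\mathrm{exc}_\mu\le\mathrm{gen}_\mu+\eta$. Symmetrization gives $\mathrm{gen}_\mu\le2\mathfrak R(m)$. Run this algorithm on $m$ of the $n$ samples and let $\eta\to0$. □

**Proof of Lemma 4.1.** Let $h(y)=\beta^{-1}\log\sum_{w\in F}e^{\beta y_w}$ and $q=\nabla h$. With sums over ordered pairs,

$$u^\top\nabla^2h(y)\,u=\frac\beta2\sum_{w,w'}q_w(y)q_{w'}(y)(u_w-u_{w'})^2.$$

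For $x\in\mathbb R^F$, set $Y_s=sx+\sqrt{1-s^2}\,\sigma G$ and

$$p(x)=\int_0^1\mathbb Eq(Y_s)\,ds,\qquad c_{ww'}(x)=\frac\beta2\int_0^1s\,\mathbb E[q_w(Y_s)q_{w'}(Y_s)]\,ds.$$

Algorithm (3) has output distribution $p(x)$ at $x=(-L_{\mathbf Z}(w))_{w\in F}$. Differentiating under the integral gives

$$u^\top Dp(x)\,u=\sum_{w,w'}c_{ww'}(x)(u_w-u_{w'})^2,\qquad c_{ww'}\ge0,\qquad\sum_{w,w'}c_{ww'}=\frac\beta4.\tag{6}$$

*Step 1: an inequality for every dataset.* Let $\Sigma$ be the covariance of $G$, and put $\rho_{ww'}=\mathbb E(G_w-G_{w'})^2$. By Gaussian integration by parts, for $0<s<1$,

$$\frac d{ds}\mathbb Eh(Y_s)=\mathbb E\langle q(Y_s),x\rangle-s\sigma^2\,\mathbb E\,\mathrm{tr}\big(\Sigma\nabla^2h(Y_s)\big).$$

Integrating over $s$ yields

$$h(x)-\langle p(x),x\rangle+\sigma^2\sum_{w,w'}c_{ww'}(x)\rho_{ww'}=\mathbb Eh(\sigma G).$$

Since $\max_wy_w\le h(y)\le\max_wy_w+\beta^{-1}\log|F|$, we obtain

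$$\mathbb E[L_{\mathbf Z}(W)\mid\mathbf Z]-\min_FL_{\mathbf Z}+\sigma^2\sum_{w,w'}c_{ww'}(x)\rho_{ww'}\le\sigma\,\mathbb E\max_FG_w+\frac{\log|F|}\beta.\tag{7}$$

*Step 2: the generalization error.* Write $x=x^-+a/n$, where $a=(-\ell(w,Z_1))_w$ and $x^-$ depends on the other samples. Let $a',a''$ be independent copies of $a$, and put $u=a-a'$. The algorithm is symmetric in its samples, and $a,a'$ are exchangeable. Therefore

$$\mathrm{gen}_\mu=\mathbb E\langle p(x^-+a/n),u\rangle=\tfrac12\mathbb E\big\langle p(x^-+a/n)-p(x^-+a'/n),u\big\rangle.$$

With $x_t=x^-+(a'+tu)/n$, equation (6) gives

$$\mathrm{gen}_\mu=\frac1{2n}\int_0^1\mathbb E\sum_{w,w'}c_{ww'}(x_t)(u_w-u_{w'})^2\,dt\ \ge0.$$

Let $x''=x^-+a''/n$, so that $\|x_t-x''\|_\infty\le1/n$. A change of this size multiplies each $q_w$ by at most $e^{2\beta/n}$. Hence $c_{ww'}(x_t)\le e^{4\beta/n}c_{ww'}(x'')$.

The vector $x''$ has the law of $x$ and is independent of $u$. Moreover,

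$$\mathbb E(u_w-u_{w'})^2=2\,\mathrm{Var}_\mu(\ell_w-\ell_{w'})\le2(\rho_{ww'}+\tau).$$

Using (6) again,

$$ne^{-4\beta/n}\,\mathrm{gen}_\mu\le\mathbb E\sum_{w,w'}c_{ww'}(x)\rho_{ww'}+\frac{\beta\tau}4.\tag{8}$$

*Step 3: combining the bounds.* Multiply (8) by $\sigma^2$, so that its left side becomes $(1+\lambda)\mathrm{gen}_\mu$. Combine it with the expectation of (7). The claim follows from $\mathbb EL_\mu(W)=\mathbb EL_{\mathbf Z}(W)+\mathrm{gen}_\mu$ and $\mathbb E\min_FL_{\mathbf Z}\le\min_FL_\mu$. □

**Proof of Theorem 4.3.** Write $\lambda=\lambda_n$ and $\theta=n/\lambda\to\infty$. Constants below depend only on $c$ and $v$.

*Lower bound.* Fix $\eta>0$. Every subset of $\mathcal W$ has an $r$-net in $L_2(\nu)$ consisting of at most $(2c/r)^v$ of its own elements. By Lemma A.2, there is $r=r(\eta)$ such that restricting to this net lowers the expected supremum of $G_\nu$ by at most $\eta$. Also $\omega(1/\theta)\ge\omega^*$.

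Hence there is $M=M(\eta)$ with the following property. For each $n$ we can choose $\nu\in\mathcal M$ and $w_1,\ldots,w_M$, with repetitions allowed, such that

$$L_\nu(w_j)\le L_\nu^*+1/\theta\quad\text{for all }j,\qquad\mathbb E\max_jG_\nu(w_j)\ge\omega^*-2\eta.$$

Put $f_j=L_\nu(w_j)-\ell_{w_j}$, so that $\nu f_j=0$ and $|f_j|\le1$. By (4),

$$V_n(\lambda)\ge\mathbb E\max_jPf_j-1/\theta.$$

Let $\Gamma=\gamma P$ as in Lemma A.1, and set $T_j=\theta^{-1/2}\Gamma f_j$. Since $\gamma$ is independent of $P$ and has mean $\theta$,

$$\sqrt\theta\,\mathbb E\max_jPf_j=\mathbb E\max_jT_j.$$

For fixed $t\in\mathbb R^M$, expanding the logarithm in Lemma A.1 gives, uniformly in $\nu$ and the $w_j$,

$$\mathbb Ee^{\mathrm i\langle t,T\rangle}=\exp\Big(-\tfrac12\nu\big[({\textstyle\sum_j}t_jf_j)^2\big]+O(\|t\|_1^3\,\theta^{-1/2})\Big).$$

Take a subsequence attaining $\liminf\sqrt\theta\,V_n(\lambda)$ on which the bounded matrices $(\nu f_if_j)_{i,j}$ converge. Along it, $T$ and $(G_\nu(w_j))_j$ converge in law to the same Gaussian vector. All coordinates have second moment at most 1, so the expected maxima have the same limit. Thus $\liminf\sqrt\theta\,V_n(\lambda)\ge\omega^*-2\eta$. Let $\eta\to0$.

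*Upper bound: the algorithm.* Set

$$k=\lceil\theta^{3/4}\rceil,\qquad n'=n-k,\qquad\delta=k^{-1/4},\qquad\beta=\theta^{2/3},\qquad\sigma^2=\frac{(1+\lambda)e^{4\beta/n'}}{n'}.$$

Since $\lambda\to\infty$ and $\theta\to\infty$, we have $n'/n\to1$, $\beta/n'\to0$ and $\sigma=(1+o(1))\theta^{-1/2}$.

Let $\hat\mu$ be the empirical distribution of the first $k$ samples, which form the pilot sample. Inside

$$\widehat{\mathcal W}=\{w:L_{\hat\mu}(w)\le L_{\hat\mu}^*+\delta\},$$

choose a $1/k$-net $F$ in $L_2(\hat\mu)$ with $|F|\le(2ck)^v$. Let $G$ be the restriction of $G_{\hat\mu}$ to $F$. Run (3) on the remaining $n'$ samples. The following estimates are uniform in $\mu$.

*The width.* Since $\hat\mu\in\mathcal M$ and $F\subseteq\widehat{\mathcal W}$, we have $\mathbb E[\max_FG_w\mid\hat\mu]\le\omega(\delta)=\omega^*+o(1)$.

*The variances.* Let $\tau=\sup_{w,w'}|\mathrm{Var}_\mu(\ell_w-\ell_{w'})-\mathrm{Var}_{\hat\mu}(\ell_w-\ell_{w'})|$. The differences $\ell_w-\ell_{w'}$, their squares and their absolute values all have polynomial covering numbers. Lemma A.2 gives $\mathbb E\tau=O(k^{-1/2})$.

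*The approximation by $F$.* Let $\Delta=\sup_w|L_\mu(w)-L_{\hat\mu}(w)|$. Lemma A.2 gives $\mathbb E\Delta=O(k^{-1/2})$. The bounded differences inequality gives $\Pr(\Delta>\mathbb E\Delta+t)\le e^{-2kt^2}$. Hence $\Pr(\Delta>\delta/3)\le e^{-\sqrt k/18}$ for large $k$.

When $\Delta\le\delta/3$, every $w$ with $L_\mu(w)\le L_\mu^*+\delta/3$ lies in $\widehat{\mathcal W}$. Its nearest point $w'\in F$ satisfies

$$L_\mu(w')-L_\mu(w)\le\mu|\ell_w-\ell_{w'}|\le\frac2k+\sup_g(\mu g-2\hat\mu g).$$

Here $g$ ranges over the absolute differences. They include 0, so the supremum is nonnegative. Lemma A.4 now gives

$$\mathbb E\min_FL_\mu-L_\mu^*=O(k^{-1}\log k).$$

*The total.* Let $\mathrm{gen}'$ be the generalization error on the last $n'$ samples, conditionally on the pilot sample. Lemma 4.1 gives $\mathrm{gen}'\ge0$. Therefore

$$|\mathrm{gen}_\mu|\le\mathbb E\,\mathrm{gen}'+\frac kn\,\mathbb E\Delta.$$

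Apply Lemma 4.1 conditionally on the pilot sample and take expectations:

$$\mathrm{exc}_\mu+\lambda|\mathrm{gen}_\mu|\le\sigma\,\omega(\delta)+O\Big(\frac{\log k}\beta+\frac{\sigma^2\beta}{\sqrt k}+\frac{\log k}k+\frac{\sqrt k}\theta\Big).$$

The four error terms have orders $\theta^{-2/3}\log\theta$, $\theta^{-17/24}$, $\theta^{-3/4}\log\theta$ and $\theta^{-5/8}$. Each is $o(\theta^{-1/2})$. Hence $V_n(\lambda)\le(\omega^*+o(1))\theta^{-1/2}$. □

**Proof of Corollary 4.4.** By definition, $V_n(\lambda)\le\alpha_n+\lambda g_n(\alpha_n)$. Choose $n/\lambda=(\omega^*/(2\alpha_n))^2$. Theorem 4.3 gives $V_n(\lambda)\ge(2-o(1))\alpha_n$. Thus $g_n(\alpha_n)\ge(1-o(1))\alpha_n/\lambda$, which is the lower bound.

For the upper bound, fix $\eta>0$ and choose $n/\lambda=((1+\eta)\omega^*/\alpha_n)^2$. Theorem 4.3 gives $V_n(\lambda)<\alpha_n$ for large $n$. Some algorithm then has excess risk at most $\alpha_n$ and absolute generalization error at most $\alpha_n/\lambda$ for every $\mu$. Let $\eta\to0$. □

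**Proof of Example 6.3.** For $m\ge d$, give mass $1/(m+1)$ to each of $d-1$ points and choose their labels uniformly at random. An unseen label is predicted wrongly with probability $1/2$. Hence

$$\varepsilon(m)\ge\frac{d-1}{2(m+1)}\Big(1-\frac1{m+1}\Big)^m\ge\frac{d-1}{2e(m+1)}.$$

Theorem 3.4 now gives the lower bound.

For the upper bound, let $K=\lceil\lambda\rceil$, $H_j=\sum_{i=1}^j1/i$ and $\phi(j)=H_{\min(j,K)}/H_K$. At a point seen $j$ times, predict the observed label with probability $\phi(j)$. Otherwise predict a fair coin flip.

Consider a point of mass $p>0$, and let $B_t\sim\mathrm{Bin}(t,p)$. Its contribution to the generalization error is nonnegative and equals

$$\frac{p(1-p)}2\,\mathbb E[\phi(B_{n-1}+1)-\phi(B_{n-1})]\le\frac p{2H_K}\,\mathbb E\frac1{B_{n-1}+1}\le\frac1{2nH_K}.$$

Next, $p\Pr(B_n=j)=\frac{j+1}{n+1}\Pr(B_{n+1}=j+1)$. The contribution of the point to the risk is therefore

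$$\frac p2\,\mathbb E[1-\phi(B_n)]\le\frac{\max_{j<K}(j+1)(H_K-H_j)}{2(n+1)H_K}\le\frac K{2nH_K}.$$

Sum over the $d$ points, and use $K\le2\lambda$ and $H_K\ge\log(1+\lambda)$:

$$V_n(\lambda)\le\frac{3d\lambda}{2n\log(1+\lambda)}.\qquad\square$$
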